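# A SHORT DERIVATION OF THE MINIMAX MSE-RATIO ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We treat linear estimation of a deterministic vector whose weighted norm lies between two positive bounds, in a full-rank linear model. When the weighting matrix commutes with $\mathbf H^*\mathbf C_w^{-1}\mathbf H$, a theorem of Eldar states that the estimator minimizing the worst-case mean-squared error (MSE) *ratio regret* is a diagonal rescaling of least squares, with coefficients given by a convex problem. We give a short, self-contained proof, which includes existence and uniqueness. It uses two Cauchy–Schwarz inequalities, a choice of signs, and the convexity of $1/t$. Under the same assumptions, we also write the convex problem as a finite second-order cone program.

## 1. INTRODUCTION

In the model $\mathbf y=\mathbf H\mathbf x+\mathbf w$, a biased linear estimator can have a much smaller MSE than least squares. Its MSE varies with the unknown $\mathbf x$, however, so a design criterion is needed. One may minimize the worst-case MSE over a bounded set, as in Pinsker's work [1]. One may also compete against the best linear estimator designed with knowledge of $\mathbf x$. Eldar, Ben-Tal and Nemirovski [2] measured this competition by the difference of the two MSEs. Eldar and Merhav [3] used a ratio of MSEs for random signals with uncertain covariance.

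The minimax ratio regret (MRR) estimator of a deterministic vector was introduced by Eldar [4], whose main result, Theorem 1, reduces its design to a convex problem in $m$ coefficients. The proof is deferred there to a manuscript [5], which we have not seen. Our point of comparison is therefore the closest published argument we know, that of [2] for the difference regret. As we recall it, that argument has three separate matrix stages:

1. The benchmark MSE is found by differentiating with respect to the estimation matrix.
2. A projection reduces the $m\times n$ estimation matrix to an $m\times m$ one.
3. Strict convexity in that matrix, together with invariance under conjugation by sign matrices, forces it to be diagonal.

Here all three conclusions come from one pair of scalar inequalities, applied in the original model. Given any linear estimator, we read off $m$ of its gains and show that the diagonal estimator with those gains is strictly better, unless the two coincide. No matrix derivative, projection, or convexity in a matrix variable is needed.

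The ingredients are classical. The variance inequality is the one behind the matched filter and the Gauss–Markov theorem. The use of signs to remove cross terms from the bias comes from the theory of linear minimax estimation over hyperrectangles; see Donoho, Liu and MacGibbon [6] and Johnstone [7]. Our contribution is to combine them into a direct proof of the whole theorem.

Section 2 states the theorem and Section 3 contains its entire proof. Section 4 adds a finite form of the convex problem, and Section 5 gives two examples.

## 2. THE MINIMAX RATIO ESTIMATOR

Let $\mathbf y=\mathbf H\mathbf x+\mathbf w$, where $\mathbf H$ is $n\times m$ of rank $m$, and $\mathbf w$ has mean zero and positive definite covariance $\mathbf C_w$. Vectors and matrices may be all real or all complex. Put $\mathbf Q=\mathbf H^*\mathbf C_w^{-1}\mathbf H$. The estimator $\hat{\mathbf x}=\mathbf G\mathbf y$ has

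$$
\mathrm{MSE}(\mathbf G,\mathbf x)=E\|\mathbf G\mathbf y-\mathbf x\|^2=\mathrm{Tr}(\mathbf G\mathbf C_w\mathbf G^*)+\|(\mathbf I-\mathbf G\mathbf H)\mathbf x\|^2. \tag{1}
$$

The benchmark is $\mathrm{MSE}^o(\mathbf x)=\min_{\mathbf G}\mathrm{MSE}(\mathbf G,\mathbf x)$. Its value, found in [2] and rederived in Section 3.1, is

$$
\mathrm{MSE}^o(\mathbf x)=\frac{\mathbf x^*\mathbf x}{1+\mathbf x^*\mathbf Q\mathbf x}. \tag{2}
$$

Given a positive definite $\mathbf T$ and bounds $0<M\le L$, the MRR estimator minimizes

$$
R(\mathbf G)=\max_{M^2\le \mathbf x^*\mathbf T\mathbf x\le L^2}\frac{\mathrm{MSE}(\mathbf G,\mathbf x)}{\mathrm{MSE}^o(\mathbf x)}. \tag{3}
$$

**Theorem 1 (Eldar [4]).** *In the model above, suppose that $\mathbf Q=\mathbf V\,\mathrm{diag}(\sigma_i)\mathbf V^*$ and $\mathbf T=\mathbf V\,\mathrm{diag}(\lambda_i)\mathbf V^*$, with $\mathbf V$ unitary and all $\sigma_i,\lambda_i>0$. Then $R$ has exactly one minimizer among all $m\times n$ matrices. It is*

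$$
\mathbf G_{\mathbf d}=\mathbf V\,\mathrm{diag}(d_i)\mathbf V^*\mathbf Q^{-1}\mathbf H^*\mathbf C_w^{-1}, \tag{4}
$$

*where $\mathbf d\in\mathbb R^m$ solves the convex problem*

$$
(\Gamma):\ \min_{\gamma,\mathbf d}\left\{\gamma:\ \max_{\mathbf s\in\mathscr S}\left\{\sum_i(1-d_i)^2s_i-\gamma\frac{\sum_i s_i}{1+\sum_i\sigma_is_i}\right\}+\sum_i\frac{d_i^2}{\sigma_i}\le0\right\},
$$

*and $\mathscr S$ consists of the vectors $\mathbf s\ge0$ in $\mathbb R^m$ with $\sum_i\lambda_is_i\in\{M^2,L^2\}$. The optimal $\gamma$ equals $\min_{\mathbf G}R(\mathbf G)$.*

## 3. DERIVATION OF THE MRR ESTIMATOR

### 3.1 Bounds Along One Direction

Fix any $\mathbf G$ and any unit vector $\mathbf v$. Let $\sigma=\mathbf v^*\mathbf Q\mathbf v$ and $d=\mathrm{Re}(\mathbf v^*\mathbf G\mathbf H\mathbf v)$. Then

$$
\mathbf v^*\mathbf G\mathbf C_w\mathbf G^*\mathbf v\ge\frac{d^2}{\sigma},\qquad \|(\mathbf I-\mathbf G\mathbf H)\mathbf v\|^2\ge(1-d)^2. \tag{5}
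$$

The two sides of the first inequality differ by $\mathbf e\mathbf C_w\mathbf e^*$, where $\mathbf e$ is the row vector $\mathbf v^*\mathbf G-(d/\sigma)\mathbf v^*\mathbf H^*\mathbf C_w^{-1}$. It is therefore strict unless $\mathbf e=\mathbf 0$. The second holds because $1-d=\mathrm{Re}(\mathbf v^*(\mathbf I-\mathbf G\mathbf H)\mathbf v)$.

These bounds already give (2). Indeed, for $\mathbf x=\sqrt s\,\mathbf v$,

$$
\mathrm{MSE}(\mathbf G,\mathbf x)\ge\frac{d^2}{\sigma}+(1-d)^2s\ge\frac{s}{1+\sigma s},
$$

with equality throughout when $d=\sigma s/(1+\sigma s)$ and $\mathbf G=(d/\sigma)\mathbf v\mathbf v^*\mathbf H^*\mathbf C_w^{-1}$.

### 3.2 Proof of Theorem 1

Let $\mathbf v_i$ be the columns of $\mathbf V$, and write $s_i=|\mathbf v_i^*\mathbf x|^2$. The constraint on $\mathbf x$ becomes $M^2\le\sum_i\lambda_is_i\le L^2$. Since $\mathbf G_{\mathbf d}\mathbf H=\mathbf V\,\mathrm{diag}(d_i)\mathbf V^*$ and $\mathbf G_{\mathbf d}\mathbf C_w\mathbf G_{\mathbf d}^*=\mathbf V\,\mathrm{diag}(d_i^2/\sigma_i)\mathbf V^*$, the ratio in (3) for $\mathbf G_{\mathbf d}$ is

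$$
f(\mathbf d,\mathbf s)=\left(\sum_i\frac{d_i^2}{\sigma_i}+\sum_i(1-d_i)^2s_i\right)\frac{1+\sum_i\sigma_is_i}{\sum_is_i}. \tag{6}
$$

*The form of the estimator.* Given any $\mathbf G$, put $d_i=\mathrm{Re}(\mathbf v_i^*\mathbf G\mathbf H\mathbf v_i)$, and take a feasible $\mathbf s$ with $f(\mathbf d,\mathbf s)=R(\mathbf G_{\mathbf d})$. All the vectors $\mathbf x=\sum_i\pm\sqrt{s_i}\,\mathbf v_i$ are feasible and have the same $\mathrm{MSE}^o$. For any vectors $\mathbf a,\mathbf b$, one of $\|\mathbf a\pm\mathbf b\|^2$ is at least $\|\mathbf a\|^2+\|\mathbf b\|^2$. Choosing the signs one at a time, we thus find such an $\mathbf x$ with

$$
\begin{aligned}
\mathrm{MSE}(\mathbf G,\mathbf x)&\ge\sum_i\mathbf v_i^*\mathbf G\mathbf C_w\mathbf G^*\mathbf v_i+\sum_is_i\|(\mathbf I-\mathbf G\mathbf H)\mathbf v_i\|^2\\
&\ge\sum_i\frac{d_i^2}{\sigma_i}+\sum_i(1-d_i)^2s_i .
\end{aligned}
$$

The last step is (5). It is strict unless $\mathbf v_i^*\mathbf G=(d_i/\sigma_i)\mathbf v_i^*\mathbf H^*\mathbf C_w^{-1}$ for every $i$, that is, unless $\mathbf G=\mathbf G_{\mathbf d}$. Dividing by $\mathrm{MSE}^o(\mathbf x)$ gives $R(\mathbf G)>R(\mathbf G_{\mathbf d})$ whenever $\mathbf G\ne\mathbf G_{\mathbf d}$. It remains to minimize $R(\mathbf G_{\mathbf d})$ over $\mathbf d$.

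*The convex problem.* By (6), $f(\mathbf d,t\mathbf s)$ has the form $\alpha/t+\beta+\delta t$ with $\alpha\ge0$, so it is convex in $t>0$. On the feasible segment of each ray it is therefore largest at an endpoint. Hence

$$
R(\mathbf G_{\mathbf d})=\max_{\mathbf s\in\mathscr S}f(\mathbf d,\mathbf s).
$$

Dividing $f(\mathbf d,\mathbf s)\le\gamma$ by the last factor of (6) shows that the constraint of $(\Gamma)$ says exactly $R(\mathbf G_{\mathbf d})\le\gamma$. The left side of that constraint is a maximum of functions convex in $(\gamma,\mathbf d)$, so $(\Gamma)$ is convex.

*Existence and uniqueness.* The last factor of (6) exceeds $\sigma_{\min}=\min_i\sigma_i$. So $R(\mathbf G_{\mathbf d})$ is the sum of $\sigma_{\min}\sum_id_i^2/\sigma_i$ and a finite, nonnegative convex function of $\mathbf d$. It is thus continuous and strictly convex, and tends to infinity with $\|\mathbf d\|$, so it has exactly one minimizer. ∎

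## 4. A FINITE PROGRAM FOR EVERY COMMUTING $\mathbf T$

Problem $(\Gamma)$ imposes one inequality for each point of $\mathscr S$. Finite formulations are given in [4] for $\mathbf T=\mathbf Q$ and $\mathbf T=\mathbf I$. The following supplement covers every $\mathbf T$ allowed in Theorem 1. Its proof combines the support-reduction argument of linear programming with the classical test for copositivity of a $2\times2$ matrix.

**Theorem 2.** *Under the assumptions of Theorem 1, $(\gamma,\mathbf d)$ is feasible for $(\Gamma)$ if and only if, for each $r\in\{M,L\}$, there is a $\mathbf u\in\mathbb R^m$ such that, with $t_i=r^2/\lambda_i$ and $c_{ij}=\gamma t_i-u_i(1+\sigma_jt_j)$,*

$$
u_i\ge(1-d_i)^2t_i+\sum_k\frac{d_k^2}{\sigma_k}\quad(1\le i\le m), \tag{7}
$$

$$
c_{ii}\ge0\quad(1\le i\le m),\qquad c_{ij}+c_{ji}+2\sqrt{c_{ii}c_{jj}}\ge0\quad(i<j). \tag{8}
$$

*In particular, $(\Gamma)$ can be written as a second-order cone program with $O(m^2)$ variables and constraints.*

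*Proof.* Fix $r$. The points of $\mathscr S$ with $\sum_i\lambda_is_i=r^2$ are given by $s_i=p_it_i$, where $\mathbf p\ge0$ and $\sum_ip_i=1$. On this simplex define

$$
F(\mathbf p)=\gamma\sum_ip_it_i-\Big(\sum_ip_iu_i\Big)\Big(1+\sum_j\sigma_jt_jp_j\Big)=\sum_{i,j}c_{ij}p_ip_j .
$$

When (7) holds with equality, $F(\mathbf p)\ge0$ is the same as $f(\mathbf d,\mathbf s)\le\gamma$. Increasing $\mathbf u$ cannot increase $F$. It therefore suffices to show, for fixed $\gamma$ and $\mathbf u$, that $F\ge0$ on the simplex if and only if (8) holds.

Take a minimizer $\mathbf p$ of $F$ with the fewest nonzero entries. If it has three or more, there is a nonzero $\mathbf h$ supported on them with $\sum_jh_j=\sum_j\sigma_jt_jh_j=0$. Then $F(\mathbf p+\tau\mathbf h)$ is affine in $\tau$ and has a local minimum at $0$, so it is constant. Increasing $\tau$ until an entry vanishes contradicts the choice of $\mathbf p$.

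Thus only points with one or two nonzero entries need to be tested. The former give $c_{ii}\ge0$. For the latter,

$$
\frac{F(\mathbf p)}{p_ip_j}=c_{ii}\frac{p_i}{p_j}+c_{jj}\frac{p_j}{p_i}+c_{ij}+c_{ji},
$$

whose infimum is $c_{ij}+c_{ji}+2\sqrt{c_{ii}c_{jj}}$. This gives (8).

Finally, (7) is a convex quadratic constraint and each $c_{ij}$ is linear in $(\gamma,\mathbf u)$. The pair condition in (8) holds exactly when some real $z_{ij}$ satisfies $c_{ij}+c_{ji}+2z_{ij}\ge0$ and $z_{ij}^2\le c_{ii}c_{jj}$. Since $c_{ii},c_{jj}\ge0$, the last inequality is a rotated second-order cone constraint. ∎

## 5. EXAMPLES

We first show that both radii in $\mathscr S$ are needed. Let $m=1$, $\mathbf T=1$ and $\mathbf Q=\sigma$. Then (6) becomes

$$
f(d,r^2)=1+g_r(d)^2,\qquad g_r(d)=\frac{d-(1-d)\sigma r^2}{r\sqrt\sigma}.
$$

Both $g_M$ and $g_L$ are increasing affine functions of $d$, so the larger of their squares is minimized where $g_M=-g_L$. This yields

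$$
d=\frac{\sigma ML}{1+\sigma ML},\qquad \gamma=1+\frac{\sigma(L-M)^2}{(1+\sigma ML)^2}.
$$

For $M<L$ we have $\gamma>1$, whereas either radius alone would give $\gamma=1$.

We next show that the pair conditions in (8) are needed to describe the feasible set. Let $m=2$, $\mathbf T=\mathbf I$, $M=L=1$, $(\sigma_1,\sigma_2)=(1,3)$ and $\mathbf d=(0,1)$. At $\mathbf s=(1,0)$ and $\mathbf s=(0,1)$ the ratio (6) equals $8/3$ and $4/3$, respectively. At $\mathbf s=(5/6,1/6)$ it takes the larger value $49/18$.
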